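# On the Local Minimizers of the CEL0 Relaxation and Their Depth

Claude

*Autonomous unpublished manuscript*

***Abstract*—Three explicit conditions are known to characterize the strict local minimizers of the CEL0 relaxation of ℓ₀-regularized least squares. We strengthen this result in two ways, for any matrix without zero columns. First, we characterize all local minimizers, strict or not, by conditions on pairs of columns. Second, we give an exact formula for the depth of every strict local minimizer, defined as the least barrier to be crossed in order to cancel an active coefficient or to bring an inactive one to the threshold. Computing the depth is NP-hard, but pairs of coordinates determine it within a factor 2. Finally, for unit-norm columns and each continuous piecewise quadratic penalty with rational data, we determine whether testing local optimality is polynomial or coNP-complete. Among minimax concave penalties, CEL0 is the boundary between the two cases.**

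## I. Introduction

Let $\mathbf A\in\mathbb R^{M\times N}$ have nonzero columns $\mathbf a_1,\dots,\mathbf a_N$, and let $\mathbf y\in\mathbb R^M$ and $\lambda>0$. Sparse solutions of $\mathbf{Ax}\approx\mathbf y$ are commonly sought by minimizing
$$F_0(\mathbf x)=\tfrac12\|\mathbf{Ax}-\mathbf y\|^2+\lambda\|\mathbf x\|_0 .$$
The CEL0 relaxation of Soubies, Blanc-Féraud and Aubert [11] replaces $F_0$ by a continuous functional that retains all its global minimizers. Multiplying $x_i$ by $\|\mathbf a_i\|/\sqrt{2\lambda}$, and dividing $\mathbf y$ by $\sqrt{2\lambda}$ and the objective by $2\lambda$, we reduce to $\|\mathbf a_i\|=1$ and $\lambda=1/2$. The relaxation then reads
$$\tilde F(\mathbf x)=\tfrac12\|\mathbf{Ax}-\mathbf y\|^2+\sum_{i=1}^N\phi(x_i),\qquad \phi(t)=\tfrac12-\tfrac12(1-|t|)_+^2. \tag{1}$$

Write $\sigma$ for the support of $\mathbf x$, $\mathbf A_\sigma$ for the corresponding submatrix, and $\mathbf g=\mathbf A^T(\mathbf y-\mathbf{Ax})$. The point $\mathbf x$ is *critical* if $g_i=\operatorname{sign}(x_i)(1-|x_i|)_+$ on $\sigma$ and $|g_i|\le1$ elsewhere. Our starting point is the main result of [12].

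**Theorem 1** (Strict local optimality [12, Theorem 3], [13])**.** *A critical point of $\tilde F$ is a strict local minimizer exactly when $|x_i|>1$ on $\sigma$, $|g_i|<1$ outside $\sigma$, and $\mathbf A_\sigma$ has full column rank.*

This theorem does not say which of the other critical points are local minimizers. Nor does it say how strongly a strict minimizer traps a descent method.

On the first question, flat segments through non-strict minimizers and necessary orthogonality relations go back to [11] and its erratum. Essafri, Calatroni and Soubies [5], [6, Proposition 3] characterize the local minimizers of Bregman relaxations under a *strict* coordinate-wise concavity condition, which CEL0 does not satisfy. Cui, Chang, Hong and Pang [4] reduce local optimality for piecewise linear-quadratic programs to copositivity, a property that is coNP-complete to test in general [9].

On the second question, the closest works are [2, 3]. They isolate a critical point from the other sparse ones under restricted isometry or restricted strong convexity. Our result is of a different kind: it is an identity, valid at every strict local minimizer with no such hypothesis.

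Section II answers the first question and Section III the second. Section IV determines how far a test as simple as Theorem 1 extends to other penalties. Proofs are in the appendices. We set $1/0=\min\emptyset=+\infty$.

## II. The Local Minimizers of $\tilde F$

For a critical point $\mathbf x$, collect the indices that violate one of the first two conditions of Theorem 1:
$$\mathcal D_{\mathbf x}=\{i\in\sigma:|x_i|\le1\}\cup\{i\notin\sigma:|g_i|=1\}.$$

**Theorem 2** (Local optimality for $\tilde F$)**.** *A critical point $\mathbf x$ is a local minimizer of $\tilde F$ if and only if*

- *$\langle\mathbf a_i,\mathbf a_j\rangle=0$ for all $i\in\mathcal D_{\mathbf x}$ and $j\in\sigma\setminus\{i\}$,*
- *$g_ig_j\langle\mathbf a_i,\mathbf a_j\rangle\ge0$ for all $i,j\in\mathcal D_{\mathbf x}\setminus\sigma$.*

When a condition fails, $\tilde F$ can be decreased by an arbitrarily small change of two coordinates. One coordinate is not enough: if $N=2$, $\mathbf x=\mathbf 0$, $\mathbf g=(1,1)$ and $\langle\mathbf a_1,\mathbf a_2\rangle<0$, then $\mathbf x$ minimizes $\tilde F$ along both axes but is not a local minimizer.

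**Corollary 3.** *If $|\langle\mathbf a_i,\mathbf y\rangle|\ne1$ for all $i$, the local minimizers of $\tilde F$ are exactly the critical points with $\mathcal D_{\mathbf x}=\emptyset$.*

In the original variables, the hypothesis excludes only the values $\lambda=\langle\mathbf a_i,\mathbf y\rangle^2/(2\|\mathbf a_i\|^2)$, of which there are at most $N$.

## III. Quantification of the Depth of the Strict Local Minimizers

Let $\mathbf x$ be a strict local minimizer. After changing the signs of some columns, we may assume $x_i>1$ on $\sigma$. Its *cell* is
$$\mathcal C=\{\mathbf z: z_i>0\text{ for }i\in\sigma,\ |z_j|<1\text{ for }j\notin\sigma\},$$
and its *depth* is
$$\delta(\mathbf x)=\inf_{\pi}\ \max_{t\in[0,1]}\tilde F(\pi(t))-\tilde F(\mathbf x),$$
where $\pi$ ranges over the continuous paths with $\pi(0)=\mathbf x$ and $\pi(1)\notin\mathcal C$. In the original units, the depth is $2\lambda\,\delta(\mathbf x)$.

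The slacks in the inequalities of Theorem 1 define a gauge on the cone $\Xi=\{\boldsymbol\xi\in\mathbb R^N:\xi_i\ge0\text{ for }i\in\sigma\}$:
$$\mu(\boldsymbol\xi)=\sum_{i\in\sigma}(x_i-1)\xi_i+\sum_{j\notin\sigma}(|\xi_j|-g_j\xi_j).$$
Its unit ball is the convex hull of
$$\mathcal V=\{\mathbf 0\}\cup\{\mathbf u/\mu(\mathbf u):\mathbf u\in\mathcal U\},\qquad \mathcal U=\{\mathbf e_i:i\in\sigma\}\cup\{\pm\mathbf e_j:j\notin\sigma\}.$$

Let $\mathbf P$ be the orthogonal projector onto the range of $\mathbf A_\sigma$, and let $\mathbf b_i$, $i\in\sigma$, be the columns of $\mathbf A_\sigma(\mathbf A_\sigma^T\mathbf A_\sigma)^{-1}$. For $i,i'\in\sigma$ and $j,j'\notin\sigma$, define the symmetric matrix $\mathbf K$ by
$$K_{ii'}=\langle\mathbf b_i,\mathbf b_{i'}\rangle-I_{ii'},\qquad K_{ij}=\langle\mathbf b_i,\mathbf a_j\rangle,\qquad K_{jj'}=I_{jj'}-\langle(\mathbf I-\mathbf P)\mathbf a_j,\mathbf a_{j'}\rangle .$$
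Its diagonal is nonnegative, since $\langle\mathbf b_i,\mathbf a_i\rangle=1$ and $K_{jj}=\|\mathbf P\mathbf a_j\|^2$. Finally, set
$$\kappa=\max_{\boldsymbol\xi\in\operatorname{conv}\mathcal V}\boldsymbol\xi^T\mathbf K\boldsymbol\xi,\qquad \eta=\min\{E_{\mathbf u}:\mathbf u\in\mathcal U,\ \mu(\mathbf u)>\mathbf u^T\mathbf K\mathbf u\},$$
where
$$E_{\mathbf e_i}=\frac{x_i^2}{2\|\mathbf b_i\|^2}-\frac12\quad(i\in\sigma),\qquad E_{\pm\mathbf e_j}=1\mp g_j-\frac{K_{jj}}2\quad(j\notin\sigma).$$
To each $\mathbf z\in\mathbb R^N$ we associate $\boldsymbol\xi(\mathbf z)\in\Xi$, with entries $(1-z_i)_+$ for $i\in\sigma$ and $z_j$ for $j\notin\sigma$.

**Theorem 4** (Depth of a strict local minimizer)**.** *Every strict local minimizer $\mathbf x$ of $\tilde F$ is the only local minimizer in its cell, and*
$$\delta(\mathbf x)=\min\Big\{\frac1{2\kappa},\ \eta\Big\}. \tag{2}$$
*Moreover,*

1) *$\tilde F(\mathbf z)-\tilde F(\mathbf x)\ge\mu(\boldsymbol\xi(\mathbf z))-\frac\kappa2\mu(\boldsymbol\xi(\mathbf z))^2$ for all $\mathbf z\in\mathbb R^N$;*
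2) *$\mathbf x$ is the only critical point in the open convex set $\Omega=\{\mathbf z:\kappa\,\mu(\boldsymbol\xi(\mathbf z))<1\}$;*
3) *if $1/(2\kappa)\le\eta$, there is a critical point $\mathbf z^*\in\partial\Omega$ with $\tilde F(\mathbf z^*)=\tilde F(\mathbf x)+\delta(\mathbf x)$, and $\tilde F\le\tilde F(\mathbf z^*)$ on the segment $[\mathbf x,\mathbf z^*]$.*

The two terms in (2) correspond to two ways out. The term $\eta$ is the cost of driving one coefficient out of the cell while refitting the active ones. The term $1/(2\kappa)$ is the height of a pass, which may involve many coefficients.

By 1) and 2), any path from $\mathbf x$ to a lower point or to another critical point rises by at least $1/(2\kappa)$. By 3), the bound for critical points is attained whenever $1/(2\kappa)\le\eta$.

Only $\kappa$ is costly to evaluate. For $k\ge2$, let $\kappa_k$ be the maximum of $\boldsymbol\xi^T\mathbf K\boldsymbol\xi$ over the averages of $k$ points of $\mathcal V$, repetitions allowed. Put $\delta_k=\min\{1/(2\kappa_k),\eta\}$. Computing $\delta_k$ takes at most $(2N+1)^k$ evaluations of the quadratic form.

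**Theorem 5** (Computation of the depth)**.** *For every strict local minimizer and every $k\ge2$,*
$$\Big(1-\frac1k\Big)\delta_k\le\delta(\mathbf x)\le\delta_k .$$
*The factor $1-1/k$ cannot be increased uniformly in $N$. Computing $\delta(\mathbf x)$ exactly from rational data is NP-hard, even for $\mathbf x=\mathbf 0$.*

In particular, pairs of coordinates give the depth within a factor 2, whatever the dimension and the conditioning of $\mathbf A$.

## IV. Local Optimality for Other Penalties

Theorem 2 is an instance of a more general fact. A continuous function $\psi$ on a closed interval has the *gap property* if that interval is a finite union of closed intervals on each of which either $\psi$ is convex or $\psi(t)+t^2/2$ is concave. For a function that is $C^2$ outside finitely many points, this means that $\psi''$ takes no value in $(-1,0)$.

**Theorem 6** (Two coordinates suffice)**.** *Let $N\ge2$ and $\|\mathbf a_i\|\le1$. Let $f:\mathbb R^M\to\mathbb R$ be convex with a 1-Lipschitz gradient, and let each $\psi_i$ have the gap property. Then $\mathbf x$ is a local minimizer of*
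$$F(\mathbf x)=f(\mathbf{Ax})+\sum_i\psi_i(x_i)$$
*on its domain if and only if it is a local minimizer with respect to each pair of coordinates, the others being fixed.*

*Conversely, let $\psi:\mathbb R\to\mathbb R$ be $C^2$ near a point where $\psi''\in(-1,0)$. For every $N\ge3$, there is a least-squares problem with unit-norm columns and penalty $\psi$ in which some point is a strict local minimizer with respect to any $N-1$ coordinates, but is not a local minimizer.*

After rescaling, the first part covers the logistic and Huber losses. It also allows bound constraints.

Now let $\psi:\mathbb R\to\mathbb R$ be continuous and piecewise quadratic, with finitely many pieces and with rational coefficients and breakpoints. A breakpoint is a point where the polynomial changes. We call it *soft* if the one-sided derivatives there satisfy either

- $\psi'_-=\psi'_+$ and $\min(\psi''_-,\psi''_+)>-1$, or
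- $\psi'_-<\psi'_+$ and $\max(\psi''_-,\psi''_+)>-1$.

**Theorem 7** (Complexity of recognition)**.** *Fix such a $\psi$. Given rational $\mathbf A,\mathbf y,\mathbf x$ of any size, with unit-norm columns, consider the problem of deciding whether $\mathbf x$ is a local minimizer of $\frac12\|\mathbf{Ax}-\mathbf y\|^2+\sum_i\psi(x_i)$.*

- *If $\psi$ has both a soft breakpoint and a piece with $\psi''\in(-1,0)$, the problem is coNP-complete.*
- *Otherwise, it is solvable in polynomial time.*

*The same holds for strict local minimizers.*

Consider the minimax concave penalty [15], equal to $|t|-\gamma t^2/2$ for $|t|\le1/\gamma$ and constant beyond, with $\gamma$ rational. Recognition is polynomial for $\gamma\ge1$ and coNP-complete for $0<\gamma<1$, and $\gamma=1$ is CEL0. Thus, unless P = NP, Theorem 1 has no efficiently checkable analogue for any smaller positive concavity. Recognition is also coNP-complete for SCAD [7] with rational parameters in the usual range $a>2$.

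## Appendix A. Proofs of Theorems 6 and 2 and of Corollary 3

A *move* is a vector $\mathbf u=\pm\mathbf e_i$ that does not immediately leave the domain from $\mathbf x$. A small feasible perturbation is written $\mathbf h=\sum t_{\mathbf u}\mathbf u$, with $t_{\mathbf u}>0$ and at most one move per coordinate. Set
$$D(\mathbf w)=f(\mathbf{Ax}+\mathbf w)-f(\mathbf{Ax})-\langle\nabla f(\mathbf{Ax}),\mathbf w\rangle,$$
$$p_{\mathbf u}(t)=\psi_i(x_i\pm t)-\psi_i(x_i)+t\langle\nabla f(\mathbf{Ax}),\mathbf{Au}\rangle .$$
Then $F(\mathbf x+\mathbf h)-F(\mathbf x)=D(\mathbf{Ah})+\sum p_{\mathbf u}(t_{\mathbf u})$.

The slope $m_{\mathbf u}=p'_{\mathbf u}(0^+)$ exists in $[-\infty,+\infty]$. We call $\mathbf u$ *neutral* if $m_{\mathbf u}=0$. We call it *flat* if, in addition, $p_{\mathbf u}(t)+t^2/2$ is concave for small $t\ge0$.

**Lemma 8.** *Under the hypotheses of the first part of Theorem 6, local optimality for all pairs of coordinates implies the conditions below, and these conditions imply local optimality.*

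(a) *$m_{\mathbf u}\ge0$ for every move $\mathbf u$.*

(b) *$F(\mathbf x+t\mathbf u)=F(\mathbf x)$ for every flat $\mathbf u$ and all small $t\ge0$.*

(c) *$\langle\mathbf{Au},\mathbf{Av}\rangle\ge0$ whenever $\mathbf u$ is flat, $\mathbf v$ is neutral, and they act on different coordinates.*

*Proof.* The function $\|\mathbf w\|^2/2-D(\mathbf w)$ is convex, differentiable and nonnegative. Its zero set $\mathcal Z$ is therefore convex. It contains $\mathbf 0$, and $\nabla D(\mathbf w)=\mathbf w$ on $\mathcal Z$.

For a flat move and small $t>0$, we have $p_{\mathbf u}(t)\le-t^2/2$ and $D(t\mathbf{Au})\le t^2\|\mathbf{Au}\|^2/2\le t^2/2$. Hence $F(\mathbf x+t\mathbf u)\le F(\mathbf x)$, and equality implies
$$\|\mathbf{Au}\|=1,\qquad t\mathbf{Au}\in\mathcal Z,\qquad p_{\mathbf u}(t)=-t^2/2. \tag{3}$$

Assume local optimality for all pairs. Then (a) and (b) follow at once. For small $t>0$, the point $\mathbf x+t\mathbf u$ has the same value as $\mathbf x$, so it too is a local minimizer in the plane of $\mathbf u$ and $\mathbf v$. The derivative of $F$ at this point along $\mathbf v$ is $\langle\nabla D(t\mathbf{Au}),\mathbf{Av}\rangle=t\langle\mathbf{Au},\mathbf{Av}\rangle$. This gives (c).

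Now assume (a)–(c). Let $T$ be the set of flat moves used by a small $\mathbf h$, and let $\mathbf w=\sum_{\mathbf u\in T}t_{\mathbf u}\mathbf{Au}$. By (3) and the convexity of $\mathcal Z$, we have $\mathbf w\in\mathcal Z$. Convexity of $D$ then gives $D(\mathbf{Ah})\ge\|\mathbf w\|^2/2+\langle\mathbf w,\mathbf{Ah}-\mathbf w\rangle$. Using (3) again,
$$F(\mathbf x+\mathbf h)-F(\mathbf x)\ge\sum_{\{\mathbf u,\mathbf u'\}\subseteq T}t_{\mathbf u}t_{\mathbf u'}\langle\mathbf{Au},\mathbf{Au}'\rangle+\sum_{\mathbf v\notin T}\big(p_{\mathbf v}(t_{\mathbf v})+t_{\mathbf v}\langle\mathbf w,\mathbf{Av}\rangle\big),$$
where the first sum is over pairs of distinct moves. That sum is nonnegative by (c).

If $\mathbf v\notin T$ is neutral, the gap property makes $p_{\mathbf v}$ convex near 0, hence nonnegative, and $\langle\mathbf w,\mathbf{Av}\rangle\ge0$ by (c). If $m_{\mathbf v}>0$, the corresponding term is positive because $\mathbf w$ is small. ∎

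*Proof of Theorem 6.* Lemma 8 gives the first part. For the converse, let $\psi''(\tau)=-\gamma\in(-1,0)$ and choose
$$\frac{1-\gamma}{N-1}<\theta<\min\Big\{\frac{1-\gamma}{N-2},\frac1{N-1}\Big\}.$$
The matrix $\mathbf G=(1+\theta)\mathbf I-\theta\mathbf 1\mathbf 1^T$ is positive definite with unit diagonal. Take $\mathbf A=\mathbf G^{1/2}$, $\mathbf x=\tau\mathbf 1$ and $\mathbf y=\mathbf{Ax}+\psi'(\tau)\mathbf A^{-1}\mathbf 1$. The gradient vanishes at $\mathbf x$, and the Hessian is $\mathbf G-\gamma\mathbf I$. Its principal submatrices of order $k\ge2$ have least eigenvalue $1-\gamma-(k-1)\theta$. This is positive for $k=N-1$ and negative for $k=N$. ∎

*Proof of Theorem 2.* The case $N=1$ is immediate, so let $N\ge2$. For $\tilde F$, condition (a) is criticality and (b) holds automatically. The neutral moves are $\pm\mathbf e_j$ for $j\in\sigma$ and $g_j\mathbf e_j$ for $j\in\mathcal D_{\mathbf x}\setminus\sigma$. The coordinates that carry a flat move are exactly those in $\mathcal D_{\mathbf x}$.

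Condition (c) with $\mathbf v$ acting on $\sigma$ is the first condition of the theorem, since both signs of $\mathbf v$ are neutral. With both moves acting outside $\sigma$, it is the second condition. In the remaining case, $\mathbf u$ acts on $\sigma$ and $\mathbf v$ on $\mathcal D_{\mathbf x}\setminus\sigma$, and the first condition already gives orthogonality. ∎

*Proof of Corollary 3.* At a critical point, $\mathcal D_{\mathbf x}=\{i:|x_i+g_i|=1\}$. If $\mathbf x$ is a local minimizer and $i\in\mathcal D_{\mathbf x}$, Theorem 2 gives $\langle\mathbf a_i,\mathbf y\rangle=x_i+g_i$, which contradicts the hypothesis. If $\mathcal D_{\mathbf x}=\emptyset$, the conditions of Theorem 2 are void. ∎

## Appendix B. Proof of Theorem 4

**Step 1: uniqueness in the cell.** Let $\mathbf z\in\mathcal C$ be a local minimizer. Its support contains $\sigma$. Suppose $i\in\mathcal D_{\mathbf z}$. As in the preceding proof, $|\langle\mathbf a_i,\mathbf y\rangle|=1$, and $\mathbf a_i$ is orthogonal to the columns indexed by $\sigma\setminus\{i\}$. Then $|x_i+g_i|=1$, which contradicts $\mathcal D_{\mathbf x}=\emptyset$.

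So $\mathcal D_{\mathbf z}=\emptyset$. Hence $\mathbf z$ has support $\sigma$ and solves the normal equations on $\sigma$, which gives $\mathbf z=\mathbf x$.

**Step 2: a reduced functional.** For $\boldsymbol\xi\in\Xi$, put
$$H(\boldsymbol\xi)=\mu(\boldsymbol\xi)-\tfrac12\boldsymbol\xi^T\mathbf K\boldsymbol\xi\ \ge\ \mu(\boldsymbol\xi)-\tfrac\kappa2\mu(\boldsymbol\xi)^2. \tag{4}$$
Say that $\mathbf z$ and $\boldsymbol\xi$ are *compatible* if $z_j=\xi_j$ for all $j\notin\sigma$. For such a pair, with $\mathbf h=\mathbf z-\mathbf x$, define
$$L(\mathbf z,\boldsymbol\xi)=\tfrac12\|\mathbf{Ah}\|^2+\mu(\boldsymbol\xi)-\tfrac12\sum_{j\notin\sigma}\xi_j^2+\sum_{i\in\sigma}\big(\xi_ih_i+\tfrac12\xi_i^2\big).$$

We use two scalar inequalities. First, $\phi(t)\ge|t|-t^2/2$, with equality for $|t|\le1$. Second,
$$\phi(t)-\tfrac12\ge-\tfrac12(1-t)_+^2=\min_{s\ge0}\big(s(t-1)+\tfrac12s^2\big),$$
with equality for $t\ge0$; the minimum is attained at $s=(1-t)_+$. Since $\mathbf g$ vanishes on $\sigma$, these give
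$$\tilde F(\mathbf z)-\tilde F(\mathbf x)\ge L(\mathbf z,\boldsymbol\xi(\mathbf z))\quad\text{for all }\mathbf z, \tag{5}$$
$$\tilde F(\mathbf z)-\tilde F(\mathbf x)\le L(\mathbf z,\boldsymbol\xi)\quad\text{for }\mathbf z\in\overline{\mathcal C}\text{ compatible with }\boldsymbol\xi. \tag{6}$$

Let $\mathbf p=\sum_{j\notin\sigma}\xi_j\mathbf a_j$ and $\mathbf q=\sum_{i\in\sigma}\xi_i\mathbf b_i$. Define the point $\hat{\mathbf z}(\boldsymbol\xi)$, compatible with $\boldsymbol\xi$, by
$$\hat z_i(\boldsymbol\xi)=x_i-\langle\mathbf b_i,\mathbf p+\mathbf q\rangle=x_i-\xi_i-(\mathbf K\boldsymbol\xi)_i,\qquad i\in\sigma .$$
It depends affinely on $\boldsymbol\xi$, and
$$\hat{\mathbf z}(\mathbf 0)=\mathbf x,\qquad\mathbf A(\hat{\mathbf z}(\boldsymbol\xi)-\mathbf x)=(\mathbf I-\mathbf P)\mathbf p-\mathbf q. \tag{7}$$
For compatible $\mathbf z$, we have $(\mathbf I-\mathbf P)\mathbf{Ah}=(\mathbf I-\mathbf P)\mathbf p$, and so $\mathbf A(\mathbf z-\hat{\mathbf z}(\boldsymbol\xi))=\mathbf{PAh}+\mathbf q$. Also,
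$$\sum_{i\in\sigma}\xi_ih_i=\langle\mathbf q,\mathbf{PAh}\rangle-\langle\mathbf q,\mathbf p\rangle,$$
$$\boldsymbol\xi^T\mathbf K\boldsymbol\xi=\sum_{j\notin\sigma}\xi_j^2-\sum_{i\in\sigma}\xi_i^2-\|(\mathbf I-\mathbf P)\mathbf p\|^2+2\langle\mathbf p,\mathbf q\rangle+\|\mathbf q\|^2 .$$
Completing the square yields
$$L(\mathbf z,\boldsymbol\xi)=H(\boldsymbol\xi)+\tfrac12\|\mathbf A(\mathbf z-\hat{\mathbf z}(\boldsymbol\xi))\|^2. \tag{8}$$
Assertion 1) follows from (4), (5) and (8).

**Step 3: upper bounds on the depth.** Suppose $\kappa>0$, and let $\boldsymbol\xi^*$ attain $\kappa$, so that $\mu(\boldsymbol\xi^*)=1$. As long as the ray $\hat{\mathbf z}(t\boldsymbol\xi^*)$ stays in $\overline{\mathcal C}$, (6) and (8) give
$$\tilde F(\hat{\mathbf z}(t\boldsymbol\xi^*))-\tilde F(\mathbf x)\le t-\tfrac\kappa2t^2\le\tfrac1{2\kappa}. \tag{9}$$
Since $\tilde F\ge0$, the ray must leave $\mathcal C$. Hence $\delta(\mathbf x)\le1/(2\kappa)$.

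Let $\mathbf u=\pm\mathbf e_j$, $j\notin\sigma$, satisfy $\mu(\mathbf u)>K_{jj}$. Then $H(t\mathbf u)$ increases on $[0,1]$ up to $E_{\mathbf u}$, and $\hat{\mathbf z}(\mathbf u)\notin\mathcal C$. Stopping the path $\hat{\mathbf z}(t\mathbf u)$ at its first exit gives $\delta(\mathbf x)\le E_{\mathbf u}$.

Let $i\in\sigma$ satisfy $\mu(\mathbf e_i)>K_{ii}$. With $\beta=\|\mathbf b_i\|^2$, this means $x_i>\beta$. For $0\le t\le x_i/\beta$, the $i$th entry of $\hat{\mathbf z}(t\mathbf e_i)$ is $x_i-t\beta\ge0$. By (7) and $\phi\le1/2$,
$$\tilde F(\hat{\mathbf z}(t\mathbf e_i))-\tilde F(\mathbf x)\le\tfrac12\beta t^2-\tfrac12(1-x_i+t\beta)_+^2 .$$
The right-hand side is nondecreasing, because the affine inequality $1-x_i+t\beta\le t$ holds at both ends of the interval. Its final value is $E_{\mathbf e_i}$, and the path ends outside $\mathcal C$. Altogether, $\delta(\mathbf x)\le\eta$.

**Step 4: lower bound on the depth.** Consider a path from $\mathbf x$ that leaves $\mathcal C$ and along which $\tilde F-\tilde F(\mathbf x)\le c<1/(2\kappa)$. We show that $c\ge\eta$.

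Let $\mathbf z$ be its first point outside $\mathcal C$, and let $\boldsymbol\xi=\boldsymbol\xi(\mathbf z)$. By 1) and continuity, $\kappa\mu(\boldsymbol\xi)<1$. There is an index $l$ such that either $l\in\sigma$ and $z_l=0$, or $l\notin\sigma$ and $|z_l|=1$. In both cases $\mathbf u=\xi_l\mathbf e_l$ belongs to $\mathcal U$. Define on $\Xi$
$$E(\boldsymbol\zeta)=\begin{cases}H(\boldsymbol\zeta),&l\notin\sigma,\\[2pt] H(\boldsymbol\zeta)+\dfrac{\hat z_l(\boldsymbol\zeta)^2}{2\|\mathbf b_l\|^2},&l\in\sigma.\end{cases}$$
Then $E\ge H$, and direct substitution gives $E(\mathbf u)=E_{\mathbf u}$. Moreover $E(\boldsymbol\xi)\le c$ by (5) and (8). For $l\in\sigma$, this uses the Cauchy–Schwarz inequality together with
$$\langle\mathbf b_l,\mathbf A(\mathbf z-\hat{\mathbf z}(\boldsymbol\xi))\rangle=-\hat z_l(\boldsymbol\xi).$$

For $n\ne l$, the function $E$ is concave in $\zeta_n$ on each admissible half-line issued from 0. Indeed, its second derivative is $-K_{nn}\le0$ when $l\notin\sigma$, and $-K_{nn}+K_{ln}^2/\|\mathbf b_l\|^2$ when $l\in\sigma$. The latter is also nonpositive:

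- If $n\notin\sigma$, then $K_{ln}^2=\langle\mathbf b_l,\mathbf{Pa}_n\rangle^2\le\|\mathbf b_l\|^2K_{nn}$.
- If $n\in\sigma$, the vector $\mathbf b_n-K_{ln}\mathbf b_l/\|\mathbf b_l\|^2$ has inner product 1 with $\mathbf a_n$. Its squared norm $\|\mathbf b_n\|^2-K_{ln}^2/\|\mathbf b_l\|^2$ is therefore at least 1.

Now let $\boldsymbol\zeta$ satisfy $E(\boldsymbol\zeta)\le c$ and $\kappa\mu(\boldsymbol\zeta)<1$. We claim that setting $\zeta_n$ to zero, for $n\ne l$, does not increase $E$. Suppose it does, and multiply $\zeta_n$ by $\theta\ge1$ instead. By concavity, $E$ stays at most $c$ and tends to $-\infty$ as $\theta\to\infty$. If $\kappa=0$, this contradicts $E\ge H\ge0$. If $\kappa>0$, then $\mu$ reaches $1/\kappa$ for some $\theta$, and there (4) gives $E\ge1/(2\kappa)>c$. This proves the claim.

Setting an entry to zero does not increase $\mu$ either. We may thus cancel the entries of $\boldsymbol\xi$ other than $\xi_l$ one at a time. We obtain $E_{\mathbf u}\le c$ and $\kappa\mu(\mathbf u)<1$. Since $\mathbf u^T\mathbf K\mathbf u\le\kappa\mu(\mathbf u)^2<\mu(\mathbf u)$, it follows that $\eta\le E_{\mathbf u}\le c$. This proves (2).

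**Step 5: assertion 2).** The function $\mathbf z\mapsto\mu(\boldsymbol\xi(\mathbf z))$ is continuous and convex, so $\Omega$ is open and convex. Let $\mathbf z$ be critical, and set $\mathbf h=\mathbf z-\mathbf x$, $\boldsymbol\xi=\boldsymbol\xi(\mathbf z)$ and $\mathbf g'=\mathbf A^T(\mathbf y-\mathbf{Az})$. Then
$$0=\|\mathbf{Ah}\|^2+\langle\mathbf g'-\mathbf g,\mathbf h\rangle .$$
For $j\notin\sigma$, criticality gives $g'_jh_j=|\xi_j|(1-|\xi_j|)_+\ge|\xi_j|-\xi_j^2$. For $i\in\sigma$, either $z_i>0$ and $g'_i=\xi_i$, or $z_i\le0$, in which case $g'_i\le1\le\xi_i$ and $h_i<0$. Since $\xi_i(z_i-1+\xi_i)=0$, in both cases
$$g'_ih_i\ge\xi_ih_i=2\xi_ih_i+\xi_i^2+(x_i-1)\xi_i .$$
Summing and using (4) and (8),
$$0\ge2L(\mathbf z,\boldsymbol\xi)-\mu(\boldsymbol\xi)\ge\mu(\boldsymbol\xi)\big(1-\kappa\mu(\boldsymbol\xi)\big)+\|\mathbf A(\mathbf z-\hat{\mathbf z}(\boldsymbol\xi))\|^2 .$$
If $\mathbf z\in\Omega$, this forces $\boldsymbol\xi=\mathbf 0$ and $\mathbf{Ah}=\mathbf 0$. Then $\mathbf h$ is supported on $\sigma$, so $\mathbf h=\mathbf 0$.

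**Step 6: assertion 3).** If $\kappa=0$, the diagonal of $\mathbf K$ vanishes and $\eta<\infty$. The hypothesis therefore implies $\kappa>0$. Put $\boldsymbol\xi=\boldsymbol\xi^*/\kappa$ and $\mathbf z^*=\hat{\mathbf z}(\boldsymbol\xi)$. By (9) and $\delta(\mathbf x)=1/(2\kappa)$, the ray of Step 3 cannot leave $\mathcal C$ before $t=1/\kappa$. Thus $\mathbf z^*\in\overline{\mathcal C}$.

The function $\kappa\mu(\boldsymbol\zeta)^2-\boldsymbol\zeta^T\mathbf K\boldsymbol\zeta$ is nonnegative on $\Xi$ and vanishes at $\boldsymbol\xi$, where $\kappa\mu=1$. Its one-sided derivatives at $\boldsymbol\xi$ give

- $(\mathbf K\boldsymbol\xi)_i\le x_i-1$ for $i\in\sigma$, with equality if $\xi_i>0$;
- $g_j+(\mathbf K\boldsymbol\xi)_j\in\partial|\cdot|(\xi_j)$ for $j\notin\sigma$.

The first relation shows that $\boldsymbol\xi(\mathbf z^*)=\boldsymbol\xi$. Hence $\mathbf z^*\in\partial\Omega$. By 1) and (9), $\tilde F(\mathbf z^*)=\tilde F(\mathbf x)+1/(2\kappa)$, and this is the maximum of $\tilde F$ on $[\mathbf x,\mathbf z^*]$.

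Finally, by (7), the entries of $\mathbf A^T(\mathbf y-\mathbf{Az}^*)$ are $\xi_i=(1-z_i^*)_+$ for $i\in\sigma$ and $g_j+(\mathbf K\boldsymbol\xi)_j-\xi_j$ for $j\notin\sigma$. As $z_i^*\ge0$ and $|\xi_j|\le1$, the two relations above show that $\mathbf z^*$ is critical. ∎

## Appendix C. Proof of Theorem 5

We use two facts here and in Appendix D.

*The Motzkin–Straus theorem* [8]. Let a graph have adjacency matrix $\mathbf B$, clique number $\omega$ and independence number $\alpha$. On the unit simplex,
$$\max\mathbf w^T\mathbf B\mathbf w=1-1/\omega,\qquad\min\mathbf w^T(\mathbf I+\mathbf B)\mathbf w=1/\alpha .$$

*Rational factorization.* A rational positive definite matrix can be written $\mathbf R^T\mathbf R$, with $\mathbf R$ rational and rectangular, in polynomial time. Compute its $\mathbf L\mathbf D\mathbf L^T$ factorization. Then write each pivot $r/s=rs/s^2$ as a sum of rational squares by expanding $rs$ in base 2, each power of 2 being a sum of one or two squares.

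The approximation bound uses the sampling argument of Nesterov [10]; see also Bomze and de Klerk [1]. Write a maximizer for $\kappa$ as the mean of a random vector $\mathbf v\in\mathcal V$. The average $\boldsymbol\xi$ of $k$ independent copies satisfies
$$\mathbb E\,\boldsymbol\xi^T\mathbf K\boldsymbol\xi=(1-\tfrac1k)\kappa+\tfrac1k\mathbb E\,\mathbf v^T\mathbf K\mathbf v\ge(1-\tfrac1k)\kappa,$$
because $\mathbf K$ has a nonnegative diagonal. Hence $(1-1/k)\kappa\le\kappa_k\le\kappa$, and (2) gives the stated bounds.

Next take a graph on $N$ vertices with at least one edge. The matrix $\mathbf I-\mathbf B/N$ is positive definite with unit diagonal. Choose rational $\mathbf A$ and $\mathbf y$ with
$$\mathbf A^T\mathbf A=\mathbf I-\mathbf B/N,\qquad\mathbf A^T\mathbf y=(1-1/N)\mathbf 1 .$$
Then $\mathbf 0$ is a strict local minimizer, with $\mathbf K=\mathbf B/N$ and $\mu(\mathbf e_j)=\eta=1/N$. Replacing the entries of $\boldsymbol\xi$ by their absolute values does not increase $\mu$ and does not decrease $\boldsymbol\xi^T\mathbf K\boldsymbol\xi$. So $\kappa=N(1-1/\omega)$, and since $\omega\ge2$,
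$$\delta(\mathbf 0)=\frac{\omega}{2N(\omega-1)} .$$
This determines $\omega$, which proves NP-hardness.

For the complete graph with $N\ge k$, an average of $k$ points of $\mathcal V$ has at most $k$ nonzero entries, and $\kappa_k=N(1-1/k)$. Therefore $\delta(\mathbf 0)/\delta_k=(1-1/k)N/(N-1)$, which tends to $1-1/k$. ∎

## Appendix D. Proof of Theorem 7

Keep the moves and slopes of Appendix A, and let $c_{\mathbf u}$ be the one-sided second derivative of $\psi$ along $\mathbf u$. For small $\mathbf h$,
$$F(\mathbf x+\mathbf h)-F(\mathbf x)=\sum m_{\mathbf u}t_{\mathbf u}+\tfrac12Q(\mathbf h),\qquad Q(\mathbf h)=\|\mathbf{Ah}\|^2+\sum c_{\mathbf u}t_{\mathbf u}^2 .$$
Let $\mathcal N$ be the cone of vectors that use only neutral moves. When all slopes are nonnegative, the linear part absorbs the terms of $Q$ that involve a non-neutral move. Thus, as in [4], $\mathbf x$ is a local minimizer if and only if all slopes are nonnegative and $Q\ge0$ on $\mathcal N$. It is strict if and only if, in addition, $Q>0$ on $\mathcal N\setminus\{\mathbf 0\}$.

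A rational quadratic form has a minimizer of polynomial size on the simplex [14]. Together with a choice of signs, this provides a certificate of failure. Both problems are therefore in coNP.

**Polynomial cases.** First check that all slopes are nonnegative and that $c_{\mathbf u}\ge-1$ for every neutral move. The flat moves are now the neutral moves with $c_{\mathbf u}=-1$, and their presence rules out strictness.

Next check condition (c). It is necessary because $Q(\mathbf u+t\mathbf v)=2t\langle\mathbf{Au},\mathbf{Av}\rangle+O(t^2)$. When it holds, deleting the flat moves from $\mathbf h\in\mathcal N$ does not increase $Q$. It remains to examine the neutral moves with $c_{\mathbf u}>-1$.

Suppose no piece has $\psi''\in(-1,0)$. These moves then have $c_{\mathbf u}\ge0$, so $\mathbf x$ is a local minimizer. In the absence of flat moves, it is strict exactly when no nonzero $\mathbf h\in\ker\mathbf A$ uses only neutral moves with $c_{\mathbf u}=0$. Linear programming decides this.

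Suppose instead that no breakpoint is soft, and let $\mathbf u$ be a remaining move, acting on coordinate $i$. If $x_i$ is not a breakpoint, then $-\mathbf u$ is neutral with the same curvature. If $x_i$ is a breakpoint, then $\psi'_+-\psi'_-=m_{\mathbf u}+m_{-\mathbf u}\ge0$. As the breakpoint is not soft, this quantity is zero and $-\mathbf u$ is flat.

Both moves are thus neutral on every remaining coordinate. By (c), a remaining column whose coordinate is at a breakpoint is orthogonal to all the other remaining columns. It contributes only $(1+c_{\mathbf u})t_{\mathbf u}^2\ge0$ to $Q$. On the other remaining coordinates, $Q$ is an ordinary quadratic form. We test it for positive semidefiniteness, or for positive definiteness in the strict case.

**Hard case.** We reduce from the independent set problem, through copositivity as in [9]. Let $\tau$ be a soft breakpoint, and let $\tau'$ be a rational interior point of a piece with $\psi''=-\gamma\in(-1,0)$.

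After replacing $\psi(t)$ by $\psi(-t)$ if needed, we may assume the following about a coordinate with $x_i=\tau$ and $g_i=\psi'_+(\tau)$. The move $\mathbf e_i$ is neutral with curvature $c>-1$. The move $-\mathbf e_i$ is either neutral with curvature $c'>c$, or has positive slope, in which case we put $c'=+\infty$.

Given a graph on $n$ vertices and an integer $2\le k\le n$, set
$$\mathbf W=(k-\tfrac12)(\mathbf I+\mathbf B)-\mathbf 1\mathbf 1^T,\qquad\Lambda=kn\ge\|\mathbf W\| .$$
If $\alpha\ge k$, then $\mathbf w^T\mathbf W\mathbf w<0$ for some $\mathbf w\ge0$. If $\alpha<k$, then $\mathbf w^T\mathbf W\mathbf w\ge\|\mathbf w\|^2/(2k)$ for all $\mathbf w\ge0$. In the latter case, splitting an arbitrary $\mathbf w$ into positive and negative parts gives
$$\mathbf w^T\mathbf W\mathbf w\ge\frac{\|\mathbf w_+\|^2}{4k}-(4k\Lambda^2+\Lambda)\|\mathbf w_-\|^2. \tag{10}$$

Choose a rational $\varepsilon>0$ of polynomial size with $\varepsilon\Lambda<1+c$ and $\varepsilon(4k\Lambda^2+\Lambda)<c'-c$. Factor
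$$(1+c)\mathbf I-\varepsilon\mathbf W=2\mathbf R^T\mathbf R,\qquad\mathbf R\in\mathbb Q^{r\times n},$$
so that $\|\mathbf R\|^2\le1+c$. Fix a rational $\rho>0$ with $\rho^2<1-\gamma$ and $2\rho\sqrt{1+c}<\gamma$. For $\mathbf h=(\mathbf w,\mathbf s,\mathbf s')\in\mathbb R^n\times\mathbb R^r\times\mathbb R^r$, define the symmetric matrix $\mathbf G$ by
$$\mathbf h^T\mathbf G\mathbf h=\|\mathbf w\|^2+(\gamma+\rho^2)(\|\mathbf s\|^2+\|\mathbf s'\|^2)+(1-\gamma-\rho^2)\|\mathbf s-\mathbf s'\|^2+2\rho\langle\mathbf{Rw},\mathbf s+\mathbf s'\rangle .$$
It has unit diagonal, and $\mathbf G\succeq(\gamma-2\rho\|\mathbf R\|)\mathbf I\succ0$. Factor $\mathbf G=\mathbf A^T\mathbf A$ with $\mathbf A$ rational.

Set $(x_i,g_i)=(\tau,\psi'_+(\tau))$ on the first $n$ coordinates and $(x_i,g_i)=(\tau',\psi'(\tau'))$ on the others. Take $\mathbf y=\mathbf{Ax}+\mathbf A\mathbf G^{-1}\mathbf g$, so that $\mathbf A^T(\mathbf y-\mathbf{Ax})=\mathbf g$. All slopes are nonnegative, and on $\mathcal N$,
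$$Q(\mathbf h)=\varepsilon\mathbf w^T\mathbf W\mathbf w+(c'-c)\|\mathbf w_-\|^2+(1-\gamma-\rho^2)\|\mathbf s-\mathbf s'\|^2+\|\rho\mathbf s+\mathbf{Rw}\|^2+\|\rho\mathbf s'+\mathbf{Rw}\|^2 .$$
When $c'=+\infty$, the second term stands for the constraint $\mathbf w\ge0$.

If $\alpha\ge k$, take $\mathbf w\ge0$ with $\mathbf w^T\mathbf W\mathbf w<0$ and $\mathbf s=\mathbf s'=-\mathbf{Rw}/\rho$. Then $Q(\mathbf h)<0$, and $\mathbf x$ is not a local minimizer. If $\alpha<k$, (10) gives $Q>0$ on $\mathcal N\setminus\{\mathbf 0\}$, and $\mathbf x$ is a strict local minimizer. Both problems are therefore coNP-hard. ∎

## References

[1] I. M. Bomze and E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *Journal of Global Optimization*, 24:163–185, 2002.

[2] M. Carlsson, D. Gerosa, and C. Olsson. An unbiased approach to compressed sensing. arXiv:1806.05283.

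[3] J. Chirinos-Rodríguez, C. Févotte, and E. Soubies. Optimization landscape of ℓ₀-Bregman relaxations. arXiv:2511.12157.

[4] Y. Cui, T.-H. Chang, M. Hong, and J.-S. Pang. A study of piecewise linear-quadratic programs. arXiv:1709.05758.

[5] M. Essafri, L. Calatroni, and E. Soubies. Exact continuous relaxations of ℓ₀-regularized criteria with non-quadratic data terms. *Journal of Global Optimization*, 2025. arXiv:2402.06483.

[6] M. Essafri, L. Calatroni, and E. Soubies. Relax and follow: ℓ₀-path computation with ℓ₀-Bregman relaxations. arXiv:2606.02176.

[7] J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96(456):1348–1360, 2001.

[8] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

[9] K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39:117–129, 1987.

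[10] Yu. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71, 2003.

[11] E. Soubies, L. Blanc-Féraud, and G. Aubert. A continuous exact ℓ₀ penalty (CEL0) for least squares regularized problem. *SIAM Journal on Imaging Sciences*, 8(3):1607–1639, 2015. Erratum: hal-01267679.

[12] E. Soubies, L. Blanc-Féraud, and G. Aubert. On the local minimizers of the CEL0 relaxation. 2019.

[13] E. Soubies, L. Blanc-Féraud, and G. Aubert. New insights on the optimality conditions of the ℓ₂-ℓ₀ minimization problem. *Journal of Mathematical Imaging and Vision*, 62:808–824, 2020.

[14] S. A. Vavasis. Quadratic programming is in NP. *Information Processing Letters*, 36:73–77, 1990.

[15] C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics*, 38(2):894–942, 2010.
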